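\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\DeclareMathOperator{\ad}{ad}

\title{\LARGE \bf One Extremum Seeker Regulates Generic Non-Affine Systems Whose Semialgebraic Input Curve Has a Plane in Its Convex Hull}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cite{SS}, extremum seeking was extended to systems in which the control enters through an odd polynomial of known degree. As in the affine theory, the measured cost must suit the unknown plant, typically by being a control Lyapunov function. We show that non-affinity can remove this requirement. Consider $\dot x=f(x,t)+G(x)h(u)$ in dimension $n\ge2$, with one unconstrained scalar input, a locally bounded semialgebraic curve $h$, and a drift that is bounded on bounded sets of states. If the convex hull of $h$ contains a plane, then for an open and dense set of smooth $G$ a single event-triggered controller minimizes every smooth, radially unbounded cost whose critical points are global minimizers. It does so from every initial state, with arbitrarily small overshoot, and without knowing $n$, $f$, $G$ or $h$. If the hull contains no plane, there is an open set of systems that no input keeps bounded. For polynomials in $u$, the condition says that the two highest powers present are odd. Exact convergence uses exact measurements and unbounded inputs. At a fixed accuracy the input is bounded and small noise is tolerated.
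\end{abstract}

\section{Introduction}

\paragraph*{Motivation}
Extremum seeking (ES) steers a plant using only the measured value of a cost \cite{KW}. In extremum seeking for control \cite{SK}, the seeker is itself the stabilizing feedback of an unknown plant $\dot x=f+gu$. The method rests on Lie bracket averaging \cite{Durr}, and it now has global and hybrid versions \cite{AP1,AP2}. It needs a cost that suits the plant. Roughly, wherever the input has no first-order effect on the cost, the drift must decrease it. A designer who does not know the plant is thus asked to supply a control Lyapunov function (CLF) for it.

Scheinker and Scheinker \cite{SS} treated the non-affine systems
\begin{equation}\label{odd}
\dot x=f(x,t)+\sum_{i=0}^m g_i(x,t)u^{2i+1}.
\end{equation}
Their controller is tuned to the degree, and its averaged system is $\dot{\bar x}=f-k\,g_mg_m^T\nabla V^T$, where $V$ is the cost and $k>0$. The other fields $g_i$ drop out, so the demand on $V$ is the same as for an affine plant. Dead zones are approached there by polynomial approximation. Even powers and an unknown degree are studied through a conjecture and simulations.

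Other approaches have related restrictions. The non-affine universal formulas of \cite{Cardano} use a model and a CLF. Funnel control \cite{BIR} allows unknown input nonlinearities, with as many inputs as controlled outputs and with stable internal dynamics. The closest results that go beyond a first-order condition on the cost concern ES for nonholonomic systems \cite{Sut,GZ}. They treat control-affine plants with several inputs, and they generate Lie brackets by oscillations whose first-order effects cancel. This cancellation cannot be arranged in advance when the responses to $u$ and $-u$ are unrelated and unknown.

\paragraph*{Results of the paper}
We ask which input nonlinearities make a CLF unnecessary. Consider
\begin{equation}\label{gen}
\dot x=f(x,t)+G(x)h(u),\qquad y=V(x),\qquad x\in\R^n,\quad u\in\R,\quad n\ge2,
\end{equation}
where $h:\R\to\R^N$ is semialgebraic and locally bounded. The components of $h$ may be piecewise polynomials, fractional powers, dead zones or saturations, with no symmetry. Theorem~\ref{thm:generic} gives the following alternative.
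\begin{itemize}
\item If the convex hull of $h(\R)$ contains a plane, then for an open and dense set of $G$ one fixed controller achieves $y(t)\to\min V$. This holds for every drift that is bounded on bounded sets of states, and every smooth, radially unbounded $V$ whose critical points are global minimizers.
\item Otherwise, for an open set of $(f,G)$, no input keeps the state bounded, even if the model and the state are known.
\end{itemize}
Within the time-invariant systems (\ref{odd}), only the affine case $m=0$ falls on the negative side. For every $m\ge1$, a generic system of any dimension can be driven to the origin from measurements of $|x|^2$ alone.

The positive half follows from Theorem~\ref{thm:main}, which also allows unknown real exponents and gains that depend on state and time. Its proof uses no averaging. A pulse moves the state along the dominant vector field, a second pulse displaces it slightly across that field, and a third moves it back. The third pulse is made too long on purpose. At some instant it has therefore undone the motion along the dominant field exactly, however asymmetric the actuator is, and a controller that stops when the cost falls need not know that instant. We show that one of finitely many such trials, played at widely separated scales, must lower the cost.

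Several ingredients are borrowed. The role of odd degrees and the transport of one field along the flow of a stronger one come from geometric control theory \cite{JK}. Generic pairs of vector fields are bracket generating by \cite{Lobry}, and Lyapunov conditions involving brackets appear in \cite{MR}. Searching through a list of controllers goes back to \cite{Mar,MD}, and accepting a step on decrease is the rule of direct search \cite{KLT}. See \cite{PT} for hybrid ES in general. The new elements are the descent estimate that needs no symmetry (Lemma~\ref{lem:probe}), the resulting plant-independent controller, and the alternative above.

\paragraph*{Application to classical ES problems}
In the positive case, the minimum value of $V$ need not be known, and the plant need not have a steady state. If the minimum is known to be zero, the cost can be kept below any prescribed smooth positive envelope that starts above it (Corollary~\ref{cor:funnel}). With $V=|x-x_r(t)|^2$, one input then makes the whole state follow an unknown smooth path.

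\section{Background}

Gradients are row vectors and are taken with respect to $x$. For smooth vector fields, let $\ad_XY=DY\,X-DX\,Y$. Brackets of time-varying fields are taken at frozen time. If $\Phi_s$ is the local flow of $X$, then
\begin{equation}\label{pull}
Y_s(z):=D\Phi_s(z)^{-1}Y(\Phi_s(z))\quad\text{satisfies}\quad \partial_s^kY_s\big|_{s=0}=\ad_X^kY .
\end{equation}
Suppose that $\dot x=h_1X(x)+h_2Y(x)+R$ with integrable $h_1(t)$, $h_2(t)$ and $R(t)$. Put $\theta(t)=\int_{t_0}^th_1$ and $z=\Phi_{-\theta}(x)$. By the chain rule,
\begin{equation}\label{zdot}
\dot z=h_2\,Y_\theta(z)+D\Phi_{-\theta}(x)R .
\end{equation}

Section~\ref{sec:generic} uses three standard facts.
\begin{enumerate}
\item[(F1)] A semialgebraic function of one variable either vanishes for all large $u$ or is asymptotic to $cu^e$ with $c\ne0$ and $e$ rational \cite{vdD}.
\item[(F2)] A convex subset of $\R^N$ contains a plane (a two-dimensional affine subspace) if and only if its closure does. If $C$ is closed and convex, $w_k\in C$, $|w_k|\to\infty$ and $w_k/|w_k|\to e$, then $C+[0,\infty)e\subset C$ \cite[Sec.~8]{Rock}.
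\item[(F3)] Let $\Sigma$ be a closed subset of the jet space $J^\ell(\R^n,\R^M)$ that is a finite union of submanifolds of codimension greater than $n$. The smooth maps whose $\ell$-jets avoid $\Sigma$ form an open and dense set in the Whitney $C^\infty$ topology \cite[Ch.~II]{GG}. This is the topology used below.
\end{enumerate}

We also need to know that a polynomial cannot be small at many separated scales.

\begin{lemma}\label{lem:poly}
Let $P(s)=\sum_{k=0}^\ell c_ks^k$. Let $J_j=[a_j,b_j]\subset(0,1]$, $1\le j\le\ell+1$, be such that the intervals $[a_j/2,2b_j]$ are disjoint. Then there is a $j$ for which $|P(s)|\ge(s/3)^\ell\max_k|c_k|$ on $J_j$.
\end{lemma}

\begin{proof}
Assume $P\ne0$ and write $P=c\prod(s-\zeta_i)$. There are at most $\ell$ roots, so some interval $[a_j/2,2b_j]$ contains no $|\zeta_i|$. For $s\in J_j$, each root has $|\zeta_i|<s/2$ or $|\zeta_i|>2s$. Hence $|s-\zeta_i|\ge(s+|\zeta_i|)/3\ge s(1+|\zeta_i|)/3$. Finally, $|c|\prod(1+|\zeta_i|)\ge\max_k|c_k|$.
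\end{proof}

\section{The Main Result}

Consider the system
\begin{equation}\label{sys}
\dot x=f(x,t,u)+g_1(x,t)h_1(x,t,u)+g_2(x,t)h_2(x,t,u),\qquad y=V(x,t),
\end{equation}
where $x\in\R^n$, $t\ge0$, and $u,y,h_1,h_2$ are scalars. The maps $g_1,g_2,V$ are smooth. For each $u$, the maps $f,h_1,h_2$ are continuous in $x$ and measurable in $t$. Solutions need not be unique, and our statements apply to all of them. We use the following hypotheses on a time interval $I$, which is $[0,T]$ or $[0,\infty)$.

\begin{enumerate}
\item[(H1)] For every compact $K$, the maps $g_1,g_2,V$ and each of their partial derivatives are bounded on $K\times I$. So are $f,h_1,h_2$, for each fixed $u$. Moreover $V\to\infty$ as $|x|\to\infty$, uniformly in $t\in I$.

\item[(H2)] There are real numbers $q_\pm>p_\pm>r_\pm\ge0$ such that, as $u\to\pm\infty$ and uniformly on each $K\times I$,
\[
h_1=\pm|u|^{q_\pm+o(1)},\qquad h_2=\pm|u|^{p_\pm+o(1)},\qquad |f|\le|u|^{r_\pm+o(1)}.
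\]

\item[(H3)] For a given number $y^\star$ and all $c>v>y^\star$, there are $\ell\ge1$ and $\mu>0$ with the following property. At each $(x,t)\in\R^n\times I$ with $v\le V\le c$, either
\[
B_\ell:=\max\Big\{|\nabla V g_1|,\ \max_{0\le k\le\ell}|\nabla V\ad_{g_1}^kg_2|\Big\}\ge\mu
\qquad\text{or}\qquad
\partial_tV+\nabla V f(x,t,0)\le-\mu .
\]
\end{enumerate}

The signs in (H2) do not presuppose known control directions, since these are absorbed in $g_1$ and $g_2$. For $g_2=0$, (H3) is a CLF condition. When the brackets span $\R^n$, its first alternative is a condition on $\nabla V$ alone, and the drift plays no role.

We now define the controller. A \emph{pattern} consists of a positive integer $d_0$ and a nonempty finite list of triples $(\sigma_k,a_k,d_k)$, where $\sigma_k\in\{-1,0,1\}$ and $a_k,d_k$ are positive integers. Its \emph{signal} at $\omega$ takes the value
\[
u=\sigma_k\,\omega^{a_k}\quad\text{for a time}\quad\omega^{-d_k},\qquad k=1,2,\dots\text{ in turn.}
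\]
There are countably many patterns. Enumerate them once and for all as $\pi_0,\pi_1,\dots$

The controller has a tolerance $\epsilon>0$, a ceiling $\bar y\in\R$, and a target level $\rho\in[-\infty,\bar y)$. It runs through stages $\omega=2,3,\dots$ Stage $\omega$ uses the pattern $\pi_j$, where $2^j$ is the largest power of two dividing $\omega$. Each pattern therefore recurs periodically. A stage proceeds as follows.
\begin{enumerate}
\item \emph{Wait.} Apply $u=0$ as long as $y<\rho$.
\item \emph{Probe.} Store the current output $y_0$ and play the signal from its beginning. If $y$ falls to $y_0-\omega^{-d_0}$, the probe \emph{succeeds}: interrupt it and return to step 1. If, before that, $y$ rises to $y_0+\epsilon\omega^{-2}$ or the signal ends, the probe \emph{fails}: go to step 3.
\item \emph{Rest.} Apply $u=0$ for a time $1/\omega$, stopping at once if $y\ge\bar y$. Then begin stage $\omega+1$.
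\end{enumerate}
Nothing in this description refers to the plant.

\begin{theorem}\label{thm:main}
Let $\bar y>y^\star$, and apply the controller to (\ref{sys}) from any initial state.
\begin{enumerate}
\item[(i)] If (H1)--(H3) hold on every $[0,T]$, then each maximal solution is defined on $[0,\infty)$, the input switches finitely often on bounded intervals, and
\begin{equation}\label{ceiling}
y(t)<\max\{y(0),\bar y\}+\epsilon\qquad\text{for all }t\ge0 .
\end{equation}
\item[(ii)] If (H1)--(H3) hold on $[0,\infty)$ and $\rho=-\infty$, then $\limsup_{t\to\infty}y(t)\le y^\star$.
\item[(iii)] If (H1)--(H3) hold on $[0,\infty)$ and $\rho>y^\star$, then the input takes only finitely many values, and $y(t)\le\rho+\epsilon$ for all large $t$.
\end{enumerate}
\end{theorem}

The proof rests on the next lemma. The perturbation $\Delta$ is included for use in Section~\ref{sec:robust}.

\begin{lemma}\label{lem:probe}
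Assume (H1)--(H3) on $I$, and let $c>v>y^\star$ and $\epsilon>0$. There are a pattern and numbers $\omega^\star,\nu_0>0$ with the following property. Suppose that $\omega\ge\omega^\star$, $[t_0,t_0+1]\subset I$, and $y_0=V(x_0,t_0)\in[v,c]$. Add to the right side of the state equation any measurable $\Delta(t)$ with $|\Delta|\le\nu_0$. Then each solution from $(x_0,t_0)$ under the uninterrupted signal extends to the end of the signal, and during the signal
\begin{equation}\label{probe}
\max_t|y(t)-y_0|\le\tfrac12\epsilon\,\omega^{-2},\qquad \min_t y(t)\le y_0-3\omega^{-d_0}.
\end{equation}
\end{lemma}

\begin{proof}
Take $\ell,\mu$ from (H3) for the levels $v'$ and $c+1$, where $y^\star<v'<v$. Let $K$ be a closed ball containing the unit neighborhood of every admissible $x_0$. Choose $\nu_0\le1$ with $\nu_0|\nabla V|\le\mu/2$ on $K\times I$. Throughout, $\omega$ is large, and all estimates are uniform in $x_0$, $t_0$, $\Delta$ and the solution. For a time interval along the solution, put
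\[
S_1=\int|h_1|\,dt,\qquad S_2=\int|h_2|\,dt,\qquad S_0=\int(1+|f|)\,dt .
\]

\emph{Step 1: pulses.} Let $\sigma=\pm1$ and let $\alpha,\beta$ be positive integers. Write $q,p,r$ for the exponents of (H2) on the side $\sigma$. Choose positive integers $a$, and then $d$, such that
\[
a(q-p)>\beta,\qquad a(p-r)>\beta,\qquad \alpha<d-aq<\alpha+2 .
\]
We call $(\sigma,a,d)$ a pulse of \emph{type} $(\sigma,\alpha,\beta)$. Suppose that $x$ stays in $K$ during it. By (H2), $h_1$ and $h_2$ have sign $\sigma$, and
\[
S_1=\omega^{aq-d+o(1)},\qquad S_2=\omega^{ap-d+o(1)},\qquad S_0\le\omega^{ar-d+o(1)}.
\]
Therefore
\begin{equation}\label{pulse}
\omega^{-\alpha-2}\le S_1\le\omega^{-\alpha},\qquad
\omega^{-d}\le S_2\le\omega^{-\beta},\qquad
S_0\le\omega^{-\beta}S_2 .
\end{equation}
The upper bounds also hold on any initial part of the pulse during which $x\in K$.

\emph{Step 2: the pattern.} Put $L=2\ell+2$ and $\alpha_1=3$. For $i=1,\dots,L$ in turn, let
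\[
\beta_i=(\alpha_i+5)\ell+1,
\]
choose a pulse $M_i$ of type $((-1)^i,\beta_i,\beta_i)$, and let $\alpha_{i+1}$ be the sum of $\beta_i$ and the duration exponent $d$ of $M_i$. Then $\alpha_{i+1}>\beta_i\ge\alpha_i+6$. \emph{Trial $i$} consists of three consecutive pulses:
\[
\text{one of type }(+1,\alpha_i+3,\alpha_{i+1}),\qquad M_i,\qquad \text{one of type }(-1,\alpha_i,\alpha_{i+1}).
\]
The pattern begins with $u=0$ for a time $\omega^{-\alpha_{L+1}}$. It then plays the trials in the order $L,L-1,\dots,1$, that is, from the smallest to the largest. Set $d_0=\alpha_{L+1}+1$.

As long as $x\in K$, trial $i$ has $S_0+S_1+S_2=O(\omega^{-\alpha_i})$. For the initial zero pulse, this sum is $O(\omega^{-\alpha_{L+1}})$. Thus $|x-x_0|+|t-t_0|=O(\omega^{-3})$. The solution cannot leave $K$, it extends to the end of the signal, and the first inequality in (\ref{probe}) holds.

\emph{Step 3: the effect of one trial.} Let $X=g_1(\cdot,t_0)$ and $Y=g_2(\cdot,t_0)$. Define $\theta$ and $z$ as in (\ref{zdot}), with
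\[
R=f+\Delta+h_1\big(g_1(x,t)-X(x)\big)+h_2\big(g_2(x,t)-Y(x)\big).
\]
On any interval $[t_0,t]$ we have $t-t_0\le S_0$ and $S_1+S_2=O(1)$. Hence $\int_{t_0}^t|R|=O(S_0)$.

Fix a trial $i$. Let $s$ be the value of $S_1$ on its first pulse, let $b$ be the value of $S_2$ on $M_i$, and put $\eta=\omega^{-\beta_i}$. By (\ref{pulse}) and the choice of exponents,
\begin{equation}\label{scales}
\omega^{-\alpha_i-5}\le s\le\omega^{-\alpha_i-3},\qquad
b\le\eta\le s^\ell/\omega,\qquad
\omega^{-\alpha_{i+1}}\le\eta b .
\end{equation}
It follows that each of these quantities is $O(\eta b)$:
\begin{itemize}
\item $S_1$ from $t_0$ to the start of trial $i$;
\item $S_2$ from $t_0$ to the end of trial $i$, with $M_i$ omitted;
\item $S_0$ from $t_0$ to the end of trial $i$, and hence also the elapsed time.
\end{itemize}
By (\ref{zdot}), $z=x_0+O(\eta)$ up to the end of the trial. During $M_i$ we have $\theta=s+O(\eta)$, because $M_i$ has $S_1\le\eta$. So $Y_\theta(z)=Y_s(x_0)+O(\eta)$ during $M_i$. Integrating (\ref{zdot}), we find that throughout the third pulse
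\begin{equation}\label{zshift}
z=x_0+(-1)^i\,b\,Y_s(x_0)+O(\eta b).
\end{equation}

The third pulse starts with $\theta=s+O(\eta)>0$ and lowers $\theta$ by at least $\omega^{-\alpha_i-2}\ge\omega s$. It therefore contains a time $t_i$ with $\theta(t_i)=0$, and at that time $x=z$. Since $b^2\le\eta b$, Taylor's formula and (\ref{zshift}) give
\begin{equation}\label{gain}
y(t_i)=y_0+(-1)^i\,b\,\phi(s)+O(\eta b),\qquad \phi(s):=\nabla V(x_0,t_0)\,Y_s(x_0).
\end{equation}
The function $\phi$ is the same for all trials.

\emph{Step 4: some part of the pattern lowers the cost.} We distinguish three cases according to the values at $(x_0,t_0)$.

Suppose first that $|\nabla V\ad_X^kY|\ge\mu/2$ for some $k\le\ell$. By (\ref{pull}), $\phi(s)=P(s)+O(s^{\ell+1})$, where $P$ has degree at most $\ell$ and a coefficient of modulus at least $\mu/(2\,\ell!)$. For $1\le j\le\ell+1$, the values of $s$ in trials $2j-1$ and $2j$ both lie in
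\[
J_j=\big[\omega^{-\alpha_{2j}-5},\ \omega^{-\alpha_{2j-1}-3}\big].
\]
Since $\alpha_{2j+1}>\alpha_{2j}+6$, these intervals satisfy the hypothesis of Lemma~\ref{lem:poly}. On one of them, therefore, $|\phi(s)|\ge\kappa s^\ell$, where $\kappa>0$ depends only on $\mu$ and $\ell$. In particular, $\phi$ has constant sign there. The two corresponding trials have opposite parity, so for one of them
\[
(-1)^i\phi(s)\le-\kappa s^\ell\le-\kappa\omega\eta .
\]
By (\ref{gain}) and (\ref{scales}), $y(t_i)-y_0\le-\eta b\le-\omega^{-\alpha_{L+1}}\le-3\omega^{-d_0}$.

Suppose next that $|\nabla VX|\ge\mu/2$. During trial 1,
\[
y=y_0+\theta\,\nabla V(x_0,t_0)X(x_0)+O(\theta^2+\eta),
\]
and $\theta$ takes both values $\pm s/2$. At one of these times, $y-y_0\le-\mu s/8$. This suffices, because $s\ge\omega^{-8}$ and $d_0>8$.

In the remaining case, $B_\ell(x_0,t_0)<\mu/2$. During the initial zero pulse we then have $B_\ell<\mu$ and $v'\le V\le c+1$. By (H3) and the choice of $\nu_0$, $\dot y\le-\mu/2$ there. So $y$ falls by at least $\frac12\mu\,\omega^{-\alpha_{L+1}}\ge3\omega^{-d_0}$.
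\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $y_\omega$ be the output at the start of stage $\omega$. Every probe of that stage starts at a value between $\rho$ and $\max\{y_\omega,\rho\}$. Until the rest begins, therefore,
\begin{equation}\label{stage}
y\le\max\{y_\omega,\rho\}+\epsilon\omega^{-2}.
\end{equation}
A rest never raises $y$ above $\bar y$. Since $\sum_{\omega\ge2}\omega^{-2}<1$, induction gives (\ref{ceiling}) for as long as the solution exists. Call the right side of (\ref{ceiling}) $c$.

By (H1), $x$ stays in a compact set on bounded time intervals. Within one stage the input takes finitely many values, so $\dot y$ is bounded on such intervals and successes cannot accumulate. To prove (i), it remains to exclude infinitely many stages in some $[0,T]$. For this purpose take $I=[0,T+1]$. For (ii) and (iii), take $I=[0,\infty)$.

Choose $v\in(y^\star,\bar y)$, with $v=\rho$ if $\rho>y^\star$. In either case $v\ge\rho$. Call a stage \emph{good} if it uses the pattern of Lemma~\ref{lem:probe} and $\omega\ge\omega^\star$. Good stages recur with some period $Q$. In a good stage, every probe that starts at $y_0\ge v$ succeeds.

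Suppose that $\rho>y^\star$. Every probe starts at $y_0\ge v$, so a good stage, once reached, never ends. Only finitely many stages occur, which proves (i) in this case and shows that $u$ takes finitely many values. No probe of the last stage fails. Either a wait lasts forever, or after finitely many successes every probe starts at $y_0=\rho$. In both cases $y\le\rho+\epsilon$ eventually. This proves (iii).

Suppose now that $\rho\le y^\star$. Let $C_1$ be the sum of $\epsilon$ and a bound for $|\dot y|$ when $u=0$, $V\le c$ and $t\in I$. By (\ref{stage}), $y\le\max\{y_\omega,v\}+C_1/\omega$ throughout stage $\omega$. A good stage can end only through a probe that started below $v$, and then $y_{\omega+1}\le v+C_1/\omega$. For large $\omega$, one of the preceding $Q$ stages is good. Hence
\begin{equation}\label{limit}
y\le v+\frac{C_1(Q+1)}{\omega-Q}\qquad\text{throughout stage }\omega .
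\end{equation}
The right side is eventually less than $\bar y$, so all late rests have their full length $1/\omega$. These lengths have an infinite sum, which proves (i).

In (ii), $y$ is bounded below and there are no waits. Each stage thus contains finitely many successes and ends, so $\omega\to\infty$ as $t\to\infty$. By (\ref{limit}), $\limsup y\le v$. The controller does not depend on $v$, and we may let $v$ decrease to $y^\star$.
\end{proof}

Dividing the output by an envelope, as in funnel control \cite{BIR}, turns (\ref{ceiling}) into a prescribed transient.

\begin{corollary}\label{cor:funnel}
Assume (H1) and (H2) on every $[0,T]$. Suppose that, for some $\ell$, the vectors $g_1$ and $\ad_{g_1}^kg_2$, $0\le k\le\ell$, span $\R^n$ everywhere. Suppose also that $V\ge0$ and that $\nabla V\neq0$ wherever $V>0$. Let $\psi$ be smooth and positive on $[0,\infty)$, with $\psi(0)>y(0)$. Feed $y/\psi$ to the controller, with $y(0)/\psi(0)<\bar y<1$, $\epsilon=1-\bar y$ and any $\rho<\bar y$. Then the solution is defined for all $t\ge0$, and $y(t)<\psi(t)$.
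\end{corollary}

\begin{proof}
For $0<v<c$, the set $\{(x,t):0\le t\le T,\ v\le V/\psi\le c\}$ is compact. On it, the function $B_\ell$ formed from $V/\psi$ is continuous and positive. So $V/\psi$ satisfies (H3) with $y^\star=0$, and Theorem~\ref{thm:main}(i) applies.
\end{proof}

\section{An Application of the Main Result}\label{sec:generic}

We now determine the nonlinearities $h$ for which a generic system (\ref{gen}) can be regulated. Call a drift \emph{admissible} if it is continuous in $x$, measurable in $t$, and bounded on $K\times[0,\infty)$ for each compact $K$. Call a cost $V(x)$ \emph{admissible} if it is smooth and radially unbounded and all its critical points are global minimizers.

\begin{theorem}\label{thm:generic}
Let $n\ge2$, and let $h:\R\to\R^N$ be semialgebraic and locally bounded.
\begin{enumerate}
\item[(a)] Suppose that the convex hull of $h(\R)$ contains a plane. Then there is an open and dense set of $G\in C^\infty(\R^n,\R^{n\times N})$ with the following property. For every admissible drift, admissible cost, initial state and $\epsilon>0$, the controller with $\rho=-\infty$ and $\bar y=y(0)+\epsilon$ gives
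\[
y(t)<y(0)+2\epsilon\quad\text{for all }t\ge0,\qquad \lim_{t\to\infty}y(t)=\min V .
\]
For these $G$, the spanning hypothesis of Corollary~\ref{cor:funnel} also holds.
\item[(b)] Suppose that the hull contains no plane. Then there is a nonempty open set of smooth, time-invariant pairs $(f,G)$ with the following property. Under any measurable, locally bounded input, every solution satisfies $|x(t)-x(0)|\ge t/2$ for as long as it exists.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the two ends of the curve.} Let $C$ be the closed convex hull of $h(\R)$. By (F2), we may use $C$ in place of the hull. We may also change basis in $\R^N$, since this acts on the space of maps $G$ by a homeomorphism.

By (F1), at each end $u\to\pm\infty$ either $h$ is bounded, or $|h|\to\infty$ and $h/|h|$ has a limit. Call $h$ \emph{two-sided} if both ends are unbounded and the two limits are opposite.

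If $h$ is not two-sided, some row vector $\xi$ takes a value greater than 1 on each of these limits, of which there are at most two. For a constant $C_0$, we then have
\begin{equation}\label{cone}
\xi h(u)\ge|h(u)|-C_0\qquad\text{for all }u .
\end{equation}
The set $\{w:|w|-\xi w\le C_0\}$ is closed and convex. It contains no line, as one sees by adding the inequalities at $w_0+\tau w_1$ and $w_0-\tau w_1$. So $C$ contains no line.

If $h$ is two-sided, choose the basis so that the limits as $u\to\pm\infty$ are $\pm e_1$, and write $h=(h_1,h')$. By (F2), $C=\R\times C'$, where $C'$ is the closed convex hull of $h'(\R)$. The same reasoning applied to $h'$ shows that $C'$ contains a line exactly when $h'$ is two-sided. Thus
\begin{equation}\label{criterion}
C\text{ contains a plane}\iff h\text{ and }h'\text{ are both two-sided.}
\end{equation}

\emph{Step 2: proof of (a).} Choose the basis so that, in addition, $h'$ has the limiting directions $\pm e_2$. By (F1), there are $q_\pm>p_\pm>r_\pm\ge0$ such that, as $u\to\pm\infty$, the functions $h_1$ and $h_2$ are asymptotic to positive multiples of $\pm|u|^{q_\pm}$ and $\pm|u|^{p_\pm}$, and $h_i=O(|u|^{r_\pm})$ for $i\ge3$. Let $g_i$ be the columns of $G$, and move $\sum_{i\ge3}g_ih_i$ into the drift. Then (H1) and (H2) hold on $[0,\infty)$.

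We claim that, for an open and dense set of $G$,
\begin{equation}\label{span}
\operatorname{span}\{\ad_{g_1}^kg_2(x):0\le k\le2n-1\}=\R^n\qquad\text{for all }x .
\end{equation}
This is a transversality argument of the kind used in \cite{Lobry}. The $(2n-1)$-jets at which (\ref{span}) fails form a closed set $\Sigma$, which we split into two parts.

Where $g_1(x)\ne0$, there are coordinates with $g_1=\partial_1$, and then $\ad_{g_1}^kg_2=\partial_1^kg_2$. The $n\times2n$ matrix of brackets is therefore a linear and surjective function of the jet of $g_2$. The matrices of rank $j<n$ form a submanifold of codimension $(n-j)(2n-j)\ge n+1$, and so does their preimage.

Where $g_1(x)=0$, we have $\ad_{g_1}^kg_2(x)=(-Dg_1(x))^kg_2(x)$. This part of $\Sigma$ is given by the $n$ equations $g_1(x)=0$ and the nontrivial polynomial equation
\[
\det\big[g_2,\ Dg_1\,g_2,\ \dots,\ (Dg_1)^{n-1}g_2\big]=0
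\]
in other jet variables. It is an algebraic set of codimension at least $n+1$, and hence a finite union of submanifolds of at least that codimension. The claim now follows from (F3).

For $c>v>\min V$, the set $\{v\le V\le c\}$ is compact and free of critical points. By (\ref{span}), $B_{2n-1}$ has a positive lower bound on it. So (H3) holds with $y^\star=\min V<\bar y$, and Theorem~\ref{thm:main}(i) and (ii) give (a).

\emph{Step 3: proof of (b).} Suppose first that $h$ is two-sided. By (\ref{criterion}), $h'$ is not, so $h'$ satisfies (\ref{cone}) for some $\xi$ and $C_0$. Write $G=(g_1,G')$, and let $e_1,e_2$ now denote basis vectors of $\R^n$. For small $\delta>0$, consider the nonempty open set of pairs that satisfy, at every $x$,
\[
|f-(C_0+2)e_1|<\delta,\qquad |G'-e_1\xi|<\delta,\qquad |g_1-e_2|+|Dg_1|<\delta e^{-|x|}.
\]
Let $\hat x$ denote the coordinates other than $x_2$. The orbits of $g_1$ solve an equation $d\hat x/dx_2=\Gamma(x)$ with $|\Gamma|+|D\Gamma|=O(\delta e^{-|x_2|})$, so they are graphs over the whole $x_2$-axis. Let $W(x)$ be the first coordinate of the point at which the orbit through $x$ meets $\{x_2=0\}$. Then $W$ is smooth and $\nabla Wg_1=0$.

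Gronwall's inequality for the variational equation gives $\partial W/\partial\hat x=(1,0,\dots,0)+O(\delta)$. Also $\partial W/\partial x_2=-(\partial W/\partial\hat x)\Gamma=O(\delta)$. Thus $\nabla W=e_1^T+O(\delta)$ uniformly on $\R^n$. For small $\delta$, along any solution,
\[
\dot W=\nabla W(f+G'h')\ge C_0+2+\xi h'-O(\delta)(1+|h'|)\ge1 .
\]
Since $|\nabla W|\le2$, the assertion follows. If $h$ is not two-sided, the same estimate applies with $W=x_1$, and with $h$ and $G$ in place of $h'$ and $G'$.
\end{proof}

\begin{corollary}\label{cor:poly}
Let $n\ge2$ and let $E$ be a nonempty finite set of positive integers. For the systems $\dot x=f(x,t)+\sum_{e\in E}g_e(x)u^e$, case (a) holds if $E$ has at least two elements and its two largest elements are odd. Case (b) holds otherwise.
\end{corollary}

\begin{proof}
The curve $(u^e)_{e\in E}$ is two-sided exactly when $\max E$ is odd. In that case $h'$ is obtained by deleting the highest power. Apply (\ref{criterion}).
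\end{proof}

Even powers below the two leading odd powers are therefore harmless, however large their coefficients.

\section{Example of a System Not Affine in Control}

\begin{example}
For $n\ge2$, consider
\begin{equation}\label{chain}
\dot x_1=f_1(x,t)+h_2(t,u),\qquad \dot x_k=f_k(x,t)+x_{k-1}h_1(u),\quad 2\le k\le n,\qquad y=|x|^2 .
\end{equation}
Here $g_2=e_1$ and $g_1=Ax$, where $Ae_k=e_{k+1}$ for $k<n$ and $Ae_n=0$. The brackets $\ad_{g_1}^kg_2=(-1)^ke_{k+1}$, $0\le k<n$, span $\R^n$.

Take first $f=x$, $h_1=u^3$ and $h_2=u$, which gives a system of the form (\ref{odd}). On the $x_n$-axis, $\dot y=2y$ for every $u$, so the cost is not a CLF. The coefficient of $u^3$ vanishes on that axis. The averaged system of \cite{SS} reduces there to $\dot{\bar x}=\bar x$, so it is unstable for every choice of cost and gain. In contrast, Theorem~\ref{thm:main} gives $x(t)\to0$. For any $\lambda>0$ and $x(0)\neq0$, Corollary~\ref{cor:funnel} with $\psi=4y(0)e^{-2\lambda t}$ gives
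\[
|x(t)|<2|x(0)|e^{-\lambda t}.
\]

The same controller gives the same conclusions for every admissible drift and for
\[
h_1(u)=\begin{cases}(u-1)^2,&u>1,\\ 0,&-2\le u\le1,\\ 5(u+2)^3,&u<-2,\end{cases}
\qquad h_2(t,u)=\gamma(t)u,
\]
where $\gamma$ is any measurable function with values in $[1,10]$. Indeed, (H2) holds with $q_+=2$, $q_-=3$, $p_\pm=1$ and $r_\pm=0$.
\end{example}

\begin{remark}
Unbounded inputs cannot be avoided in Theorem~\ref{thm:main}(ii). If $f_n=1$ in (\ref{chain}), then $\dot x_n=1+x_{n-1}h_1(u)$. Any input that keeps $|x|\le\delta$ for all large $t$ must then have $\sup_t|h_1(u(t))|\ge1/\delta$.
\end{remark}

\section{Robustness of the Controller}\label{sec:robust}

By Corollary~\ref{cor:poly}, an even power of high degree moves a class of systems to the negative side. For a given plant and a fixed accuracy, however, a small term of this kind is tolerated, and so is small measurement noise.

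\begin{theorem}\label{thm:robust}
Assume (H1)--(H3) on $[0,\infty)$. Let $y^\star<\rho<\bar y\le c_0$ and $\epsilon>0$. There are $U,\nu>0$ with the following property. Add to the state equation of (\ref{sys}) a locally bounded term $\Delta(x,t,u)$, continuous in $x$ and measurable in $t$, such that
\[
|\Delta|\le\nu\qquad\text{whenever }|u|\le U\text{ and }V\le c_0+\epsilon+1 .
\]
Let the controller read $\tilde y=y+w(t)$, where $w$ is continuous, $|w|\le\nu$ and $\tilde y(0)\le c_0$. Then every maximal solution is defined on $[0,\infty)$ and satisfies $|u|\le U$ and $y<c_0+\epsilon+\nu$. Moreover, $y\le\rho+\epsilon+\nu$ for all large $t$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:probe} with some $v\in(y^\star,\rho)$ and with $c=c_0+\epsilon+1$. Let $\omega_1$ be the index of the first good stage, and let $U$ be the largest amplitude in the signals of stages $2,\dots,\omega_1$. Put
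\[
\nu=\min\big\{1,\ \nu_0,\ \rho-v,\ \omega_1^{-d_0},\ \epsilon\omega_1^{-2}/5\big\}.
\]
The derivation of (\ref{ceiling}) used only continuity of the measured signal and the switching rules. It gives $\tilde y<c_0+\epsilon$, and hence $y<c$. Through stage $\omega_1$, therefore, $x$ is bounded and $|\Delta|\le\nu$. Successes cannot accumulate, because $\tilde y$ is uniformly continuous on bounded intervals.

Each probe of stage $\omega_1$ starts with $y\ge\rho-\nu\ge v$. Noise changes an increment of the output by at most $2\nu$. By (\ref{probe}), $\tilde y$ stays below the failure threshold and reaches the success threshold. So the controller never passes stage $\omega_1$, and $|u|\le U$. The final bound follows as in Theorem~\ref{thm:main}(iii), applied to $\tilde y$.
\end{proof}

Theorem~\ref{thm:robust} covers even terms of any degree with sufficiently small coefficients. These are the perturbations that motivate Conjecture~1 of \cite{SS}. That conjecture concerns the averaged dynamics of a particular sinusoidal controller, and we make no claim about it. The theorem also covers an actuator that saturates at any level above $U$.

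Smallness is unnecessary when lower even powers act along the dominant field. For instance, the test system $\dot x=x+0.1(u+u^3+u^5)+\varepsilon(u^2+u^4)$ of \cite{SS} satisfies (H1)--(H3) for every real $\varepsilon$. Take $V=x^2$, $y^\star=0$, $g_1=1$, $g_2=0$ and $h_2=u$, and let $h_1$ be the whole polynomial in $u$.

\section{Conclusions}

For a scalar input entering through a locally bounded semialgebraic curve, in dimension at least two, one convexity property decides whether generic systems can be regulated. When the convex hull of the curve contains a plane, one controller that knows nothing about the plant suffices, and no CLF is needed. When it does not, an open set of systems cannot be kept bounded by any input.

These results establish what is possible, and they do not provide a practical tuning. The exponents in Lemma~\ref{lem:probe} grow quickly with the bracket length, so the input amplitudes are large and the noise margin is small. Actuation is assumed to be instantaneous. We have not determined the smallest amplitudes that suffice, or whether one controller works for all semialgebraic nonlinearities of several inputs whose hulls contain a plane.

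\end{document}
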